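# Convex Geometric Models for Temporally Attributed DL-Lite: Exact Criteria under Restrictions on Roles, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex geometric model represents the concepts and roles of an ontology by convex regions. Bourgaux, Ozaki and Pan obtained such models for satisfiable temporally attributed Horn DL-Lite ontologies with no negative role inclusions, no temporal attributes on roles, and no use of before, after or between. We lift the first restriction and weaken the other two, reading variables by grounding. Suppose that before, after and between are not attached to roles, that grounding yields finitely many roles, and that each role on a left-hand side or in a negative role inclusion refers to at most one time point. Then a convex model exists exactly when the ontology is satisfiable and its assertions contain no alternating cycle. None of these three hypotheses can be dropped. Under the first two alone, existence reduces to a condition on the simplex spanned by the individuals, which yields a bound on the dimension. This condition is undecidable, even for a fixed set of inclusions.

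## 1 Introduction

Region-based embeddings of knowledge graphs map individuals to vectors and predicates to regions, usually convex ones. Gutiérrez-Basulto and Schockaert [9] asked when such an embedding can be a model of an ontology. Since facts in knowledge graphs often carry annotations, in particular about time, Bourgaux, Ozaki and Pan [5] studied this question for the temporally attributed description logic (DL) DL-Lite$^{\mathcal H,\mathbb T,@}_{horn}$. Their Theorem 12 provides a convex model for a satisfiable ontology if negative role inclusions are absent, roles are atemporal, and before, after and between do not occur. It therefore excludes disjoint roles, time-stamped role assertions, and uncertainty about when a concept holds.

This paper admits all three features and replaces the sufficient condition by necessary and sufficient ones. Remark 2 explains how we read variables and open specifiers, which differs in two points from the literal definitions of [5]. We prove the following.

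- Under three conditions that concern roles only (Definition 3), a convex model exists iff the ontology is satisfiable and has no alternating cycle (Theorem 8). Concepts may use all temporal attributes. Roles may carry intervals in assertions and on the right of positive inclusions. Each condition is needed.
- If roles may also be tested over intervals, while the other two conditions are kept, a convex model exists iff some model has a *convex filling*. A dimension polynomial in the numbers of individuals and ground roles then suffices (Theorem 11).
- In that setting existence is undecidable for one fixed set of inclusions. It is $\Pi^0_1$-complete over every finite temporal domain containing $1,2,3$ (Theorem 12).

Section 2 sets up the logic and its convex models. Section 3 gives the cycle criterion, and Section 4 treats roles tested over intervals. Earlier work is discussed in Section 5 and open cases in Section 6. The appendix contains the full proofs.

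## 2 Geometric Models for Temporally Attributed Description Logics

### 2.1 Temporally Attributed DLs

We follow [5,14]. Fix a finite or infinite interval $\mathbb T\subseteq\mathbb N$, the *temporal domain*, and a countably infinite set of *ordinary* annotation names.

**Syntax.** An *ordinary pair* is $p{:}q$ with $p,q$ ordinary names. A *temporal pair* is one of
$$\mathsf{time}{:}k,\ \ \mathsf{until}{:}k,\ \ \mathsf{since}{:}k,\ \ \mathsf{during}{:}[k,l],\ \ \mathsf{before}{:}k,\ \ \mathsf{after}{:}k,\ \ \mathsf{between}{:}[k,l],$$
with $k\le l$ in $\mathbb T$. A *ground specifier* $S$ is a finite set of pairs, marked as *closed*, $[\dots]$, or *open*, $\lfloor\dots\rfloor$. Its set of ordinary pairs is $S_0$. It is *atemporal* if it has no temporal pair, and *definite* if it does not use before, after or between.

A *role* is $R@S$ or $R^-@S$ for a role name $R$. The inverse of a role $P$ is $P^-$. A *basic concept* is $A@S$, for a concept name $A$, or $\exists P$. The axioms are:

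- assertions $A(a)@S$ and $R(a,b)@S$, with $S$ closed;
- positive role inclusions $P\sqsubseteq Q$ and negative role inclusions $P\sqsubseteq\neg Q$;
- concept inclusions $B_1\sqcap\dots\sqcap B_k\sqsubseteq C$, with $k\ge1$, each $B_i$ basic, and $C$ basic or $\bot$.

An *ontology* $\mathcal O$ is a finite set of axioms. Its inclusions may contain object and set variables as in [5]. We identify $\mathcal O$ with its possibly infinite set of ground instances, in which variables take values built from the annotation names of $\mathcal O$ and from $\mathbb T$. The set $\mathsf{Ind}$ of its individual names is assumed non-empty.

**Semantics.** We describe the global interpretations of [5] tuple by tuple, with annotation names denoting themselves. A *fact* is a pair $(F,j)$, where $F$ is a finite set of ordinary pairs and $j\in\mathbb T\cup\{*\}$. The symbol $*$ marks timeless facts. A *history* is a set of facts.

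A set $M\subseteq\mathbb T$ *fulfils* $\mathsf{time}{:}k$, $\mathsf{until}{:}k$, $\mathsf{since}{:}k$ or $\mathsf{during}{:}[k,l]$ if it includes $\{k\}$, $\mathbb T_{\le k}$, $\mathbb T_{\ge k}$ or $[k,l]$, respectively. For definite $S$, let $\tau(S)$ be the union of these sets over the temporal pairs of $S$. The set $M$ fulfils $\mathsf{before}{:}k$, $\mathsf{after}{:}k$ or $\mathsf{between}{:}[k,l]$ if it meets $\mathbb T_{<k}$, $\mathbb T_{>k}$ or $[k,l]$, respectively.

A history $H$ *matches* $S$ if there is an $F$, with $F=S_0$ for closed $S$ and $F\supseteq S_0$ for open $S$, such that one of the following holds:

- $S$ has temporal pairs and $\{j\in\mathbb T\mid (F,j)\in H\}$ fulfils all of them;
- $S$ is atemporal and $(F,*)\in H$;
- $S$ is atemporal and open, and $(F,j)\in H$ for some $j\in\mathbb T$.

An *interpretation* $\mathcal I$ has a domain $\Delta^{\mathcal I}$ and interprets individual names in it. It gives each element a history for each concept name, and each pair of elements a history for each role name. The extension $(E@S)^{\mathcal I}$ consists of the tuples whose history for $E$ matches $S$. The constructors, models and entailment have their usual meaning.

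### 2.2 Geometric Models

An *$\mathcal O$-specifier* is a ground specifier whose ordinary names occur in $\mathcal O$. Let $E$ be a concept or role name of $\mathcal O$ and $S$ an $\mathcal O$-specifier. We call $E@S$ *relevant* if $S$ is definite, or if $\mathcal O$ attaches an indefinite specifier to some name of the same kind (concept or role) as $E$.

**Definition 1 (Convex Geometric Model).** A *convex geometric model* of $\mathcal O$ of dimension $m$ is a model with domain $\mathbb R^m$ in which every relevant $E@S$ has a convex extension. It is *fully convex* if this holds for all $\mathcal O$-specifiers $S$.

Pairs are represented by concatenation. The other pairing maps allowed in [5] are linear bijections and give the same notion.

**Remark 2.** In [5], a geometric model is a family of regions, from which an interpretation is recovered by tagging every open specifier with one dummy name $\star$. For ground ontologies without temporal attributes, this gives the same existence problem as Definition 1, since the regions and the recovered interpretation satisfy the same ground axioms over the names of $\mathcal O$ [5, Theorem 4].

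In general, the shared tag creates clashes unrelated to convexity. Consider the satisfiable ontologies
$$\{A(a)@[p{:}p],\ \ B(a)@[q{:}q],\ \ A@X\sqcap B@X\sqsubseteq\bot\},$$
$$\{A(a)@[p{:}p,\mathsf{time}{:}1],\ \ A(a)@[q{:}q,\mathsf{time}{:}2],\ \ A@\lfloor\mathsf{during}{:}[1,2]\rfloor\sqsubseteq\bot\}.$$
In the first, $a$ receives the annotation $\{\star{:}\star\}$ for both $A$ and $B$. In the second, it receives this annotation at both times. We avoid the first clash by grounding over the names of $\mathcal O$, as the proof of [5, Theorem 6] does. We avoid the second by keeping the interpretation as part of the model.

## 3 Satisfiability and Convex Geometric Models

We say that a role *occurs* in $\mathcal O$ if it or its inverse appears in a ground instance. It is *tested* if it or its inverse appears on the left of an inclusion or under $\neg$.

**Definition 3.** We consider three conditions on $\mathcal O$.

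- **(a)** Every role occurring in $\mathcal O$ has a definite specifier.
- **(b)** Finitely many roles occur in $\mathcal O$.
- **(c)** The specifier $S$ of every tested role is definite, with $|\tau(S)|\le1$.

All three hold if the roles of $\mathcal O$ are atemporal. Condition (b) also holds if $\mathcal O$ is ground or $\mathbb T$ is finite. Each of the next examples is satisfiable, has no negative role inclusion, violates exactly one condition, and has no convex geometric model.

**Example 4** (Condition (c); after [5, Example 10]). Assert $R(a,a)$ and $R(b,b)$ at time 1, assert $R(a,b)$ and $R(b,a)$ at time 2, and add $\exists R@[\mathsf{during}{:}[1,2]]\sqsubseteq\bot$. In a convex model, the midpoint of $a$ and $b$ would be related to itself at both times. ◁

**Example 5** (Condition (a)). Write $R_j$ for $R@[\mathsf{time}{:}j]$, and similarly $N_j$. Assert $R_1(a,b)$, $R_2(c,d)$, $N_1(a,d)$, $N_2(c,b)$ and $R(a,b)@[\mathsf{between}{:}[1,2]]$. For $j=1,2$, add
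$$\exists R_j\sqcap\exists N_{3-j}\sqsubseteq\bot,\qquad \exists R_j^-\sqcap\exists N_j^-\sqsubseteq\bot.$$
The asserted facts form a model. In a convex model, let $x$ be the midpoint of $a,c$ and $y$ the midpoint of $b,d$. Convexity of the between regions gives $R_j(x,y)$ and $N_k(x,y)$ for some $j,k\in\{1,2\}$. There is a clash at $x$ if $j\ne k$, and at $y$ if $j=k$. ◁

**Example 6** (Condition (b)). Let $\mathbb T=\mathbb N$, let $x$ be a variable, and use subscripts as above. Take $B(a)@[\mathsf{since}{:}0]$ and
$$B_x\sqsubseteq\exists R_x,\quad \exists R_x^-\sqsubseteq A_x,\quad A@[\mathsf{before}{:}x]\sqsubseteq C_x,\quad A@[\mathsf{after}{:}x]\sqsubseteq C_x,\quad A_x\sqcap C_x\sqsubseteq\bot.$$
A separate successor of $a$ for each time gives a model. In a convex model of dimension $m$, choose $d_j$ in $A_j$ for $0\le j\le m+1$. By Radon's theorem, these points split into two parts whose convex hulls share a point $z$. Then $z$ lies in $A@[\mathsf{before}{:}m+2]$, hence in some $A_j$ with $j\le m+1$. The part omitting $d_j$ lies in $C_j$. So does $z$, which is a clash. ◁

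Under (a)–(c), only one obstruction remains. Let $\mathbf P$ be the set of roles formed from a role name of $\mathcal O$ and a definite $\mathcal O$-specifier. A set $\mathcal S$ of specifiers *implies* $T$ if every history matching all members of $\mathcal S$ matches $T$. Let $\le$ be the least preorder on $\mathbf P$ that

- contains the positive role inclusions of $\mathcal O$,
- contains $R@S\le R@T$ whenever $\{S\}$ implies $T$, and
- is preserved by inverting both sides.

Let $\mathsf{Ed}(Q)$ be the set of pairs $(a,b)$ such that $P(a,b)$ is asserted for some $P\le Q$. Here $P^-(b,a)$ counts as asserted along with $P(a,b)$.

**Definition 7 (Alternating Cycle).** An *alternating cycle* of $\mathcal O$ consists of an inclusion $P\sqsubseteq\neg Q$ of $\mathcal O$ and individual names $a_j,b_j$, for $j\in\mathbb Z_k$ with $k\ge1$, such that $(a_j,b_j)\in\mathsf{Ed}(P)$ and $(a_{j+1},b_j)\in\mathsf{Ed}(Q)$ for all $j$.

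From now on, $r$ is the number of roles occurring in $\mathcal O$, inverses included, and $n$ is the number of its ground negative role inclusions.

**Theorem 8.** *Let $\mathcal O$ satisfy (a), (b) and (c). Then $\mathcal O$ has a convex geometric model iff it is satisfiable and has no alternating cycle. In that case, for every model $\mathcal I$ there is a convex geometric model $\mathcal J$ of dimension at most $|\mathsf{Ind}|+r+2n$ such that:*

1. *$\mathcal J$ and $\mathcal I$ satisfy the same concept assertions over $\mathsf{Ind}$;*
2. *for $P\in\mathbf P$ and $a,b\in\mathsf{Ind}$, $\mathcal J$ satisfies $P(a,b)$ only if $\mathcal O$ entails it;*
3. *$\mathcal J$ is fully convex if the roles of $\mathcal O$ are atemporal.*

*Proof (Sketch).* The two halves of an alternating cycle have the same barycentre, so a cycle excludes a convex model. For the converse, each point of a simplex copies the concepts of the last vertex in its support. This makes every Boolean combination of concepts convex within the simplex. The absence of cycles yields, for each negative role inclusion, two coordinates that separate its roles. These coordinates are unbounded, which leaves room for existential witnesses. ∎

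**Corollary 9.** *Every satisfiable ontology with atemporal roles and no negative role inclusion has a fully convex geometric model.*

With the conventions of Remark 2, this contains Theorems 6 and 12 of [5], and shows that Condition (ii) of the latter is unnecessary.

Closed regions would not suffice. Assert $A(a)$ at time 1, $A(b)$ at time 2 and $A(a)@[\mathsf{between}{:}[1,2]]$, and add $A@[\mathsf{during}{:}[1,2]]\sqsubseteq\bot$. The segment from $a$ to $b$ is then split into two disjoint non-empty sets, which cannot both be closed.

For plain DL-Lite$^{\mathcal H}_{horn}$ with negative role inclusions, Theorem 8 shows that the existence of a convex model is NL-complete in data complexity. Satisfiability is in $\mathrm{AC}^0$ [2], and alternating cycles are found by graph reachability. For hardness, take $R\sqsubseteq\neg N$ and a directed graph. Assert $R(a,a)$ for each vertex and $N(a,b)$ for each arc. A convex model exists iff the graph is acyclic.

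## 4 Adding Interval Tests on Roles

We now drop Condition (c), so that left-hand sides can intersect roles. Let $\Sigma$ be the simplex spanned by the unit vectors $e_a$, for $a\in\mathsf{Ind}$.

**Definition 10 (Convex Filling).** Let $\mathcal O$ satisfy (a). A *convex filling* of a model $\mathcal I$ is a map $g:\Sigma\to\Delta^{\mathcal I}$ with $g(e_a)=a^{\mathcal I}$ for all $a\in\mathsf{Ind}$, such that the sets
$$g^{-1}((A@S)^{\mathcal I}),\qquad g^{-1}((\exists P)^{\mathcal I}),\qquad (g\times g)^{-1}(P^{\mathcal I})$$
are convex for all relevant $A@S$ and all $P\in\mathbf P$.

A filling imposes convexity only on mixtures of named individuals. Existential witnesses may lie anywhere in $\mathcal I$, and there may be infinitely many. The next theorem shows that they always fit into finitely many dimensions.

**Theorem 11.** *Let $\mathcal O$ satisfy (a) and (b). Then $\mathcal O$ has a convex geometric model iff some model of $\mathcal O$ has a convex filling. In that case, dimension $(4r+3)(|\mathsf{Ind}|+r)$ or less suffices.*

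*Proof (Sketch).* Edges between points of $\Sigma$ and witness edges for each role are placed in independent subspaces, where convex hulls commute with intersections. Each point also carries a free vector, and the vectors of two points add up to a description of the edge between them. ∎

Unlike the cycle criterion, this one cannot be made effective.

**Theorem 12.**

1. *There is a finite set $\mathcal T$ of ground inclusions such that, for every $\mathbb T\supseteq\{1,2,3\}$, the following problem is $\Pi^0_1$-hard: given assertions $\mathcal A$ with $\mathcal T\cup\mathcal A$ satisfiable, decide whether $\mathcal T\cup\mathcal A$ has a convex geometric model. The same holds for fully convex models. The only temporal attribute in $\mathcal T$ is during. It has no inverse roles, no negative role inclusions, and no $\exists$ on a right-hand side.*
2. *For finite $\mathbb T$, the existence of a convex geometric model for ontologies satisfying (a) is in $\Pi^0_1$.*

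*Proof (Sketch).* Intersecting the convex hulls of three asserted roles defines any prescribed rational point of a suitable simplex. Starting from such points, hulls and intersections simulate matrix multiplication, and hence Post's correspondence problem. The upper bound follows from Theorem 11 by compactness. ∎

In particular, no decidable condition can replace Condition (i) of [5, Theorem 12] and be both necessary and sufficient.

## 5 Related Work

**Convex Ontology Embeddings.** Our starting point is [5]. Placing individuals at the vertices of a simplex goes back to [9]. So does the four-assertion counterexample for disjoint roles, recalled in [4, Example 2], which is an alternating cycle of length two. Lacerda et al. [12] construct strongly faithful convex models for normalized $\mathcal{ELH}$. Lourenço et al. [13] construct faithful box models for DL-Lite$^{\mathcal H}$. Neither language has negative role inclusions or time. Redlich and Bosse [16] show that the existence of box models is NP-complete for a role-free metric temporal DL. Theorem 12 concerns arbitrary convex regions, and its hardness comes from roles.

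**Techniques.** The partition of a simplex by the last vertex in the support is due to Franke and Muthiah [8], who used it to realize every binary code by convex sets. The link between alternating cycles and separation by additive weights is classical in the theory of threshold graphs [6]. One witness per role is standard for DL-Lite [11]. The added vectors in Theorem 11 resemble the translational bumps of BoxE [1]. The matrix encoding of Post's problem follows Paterson [15], and the squaring step is familiar from probabilistic automata [3]. Related undecidability results are known for invariants of affine programs [7].

## 6 Conclusion

When (a) and (b) hold, we have characterized the ontologies with a convex geometric model. If (c) also holds, alternating cycles are the only obstruction beyond unsatisfiability. Without (c), existence is undecidable. We give no characterization when (a) or (b) fails, and our $\Pi^0_1$ upper bound assumes a finite temporal domain. Our regions may be unbounded and need not be closed. It remains to determine when polytopes suffice, which matters for learning such models.

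## References

1. R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, T. Salvatori. BoxE: A box embedding model for knowledge base completion. NeurIPS 2020.
2. A. Artale, D. Calvanese, R. Kontchakov, M. Zakharyaschev. The DL-Lite family and relations. *JAIR* 36, 2009.
3. V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36, 2003.
4. C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. KR 2024.
5. C. Bourgaux, A. Ozaki, J. Z. Pan. Geometric models for (temporally) attributed description logics. arXiv:2108.12239.
6. V. Chvátal, P. Hammer. Aggregation of inequalities in integer programming. *Ann. Discrete Math.* 1, 1977.
7. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. SAS 2019.
8. M. Franke, S. Muthiah. Every binary code can be realized by convex sets. arXiv:1711.03185.
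9. V. Gutiérrez-Basulto, S. Schockaert. From knowledge graph embedding to ontology embedding? KR 2018.
10. J. Hopcroft, J. Ullman. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979.
11. R. Kontchakov, C. Lutz, D. Toman, F. Wolter, M. Zakharyaschev. The combined approach to query answering in DL-Lite. KR 2010.
12. V. Lacerda, A. Ozaki, R. Guimarães. Strong faithfulness for ELH ontology embeddings. arXiv:2310.02198.
13. B. F. Lourenço, H. Morgan, A. Ozaki, A. Pavlović, E. Sallinger. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937.
14. A. Ozaki, M. Krötzsch, S. Rudolph. Temporally attributed description logics. LNCS 11560, 2019.
15. M. Paterson. Unsolvability in 3×3 matrices. *Stud. Appl. Math.* 49, 1970.
16. J. C. Redlich, S. Bosse. Local boxes are not enough: Forced classifications and complexity of box models for metric-temporal rules. arXiv:2612.45112.
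17. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

## A Auxiliary Lemmas

**Lemma 13.** *For every set $\mathcal S$ of definite $\mathcal O$-specifiers, there is a history $H(\mathcal S)$ that matches a definite $\mathcal O$-specifier $T$ iff $\mathcal S$ implies $T$. If $\mathcal S$ implies $T$ and $|\tau(T)|\le1$, then a single member of $\mathcal S$ implies $T$.*

*Proof.* For each open $S$, take its own ordinary name $\star_S$ outside $\mathcal O$ and put $F_S=S_0\cup\{\star_S{:}\star_S\}$. For closed $S$, put $F_S=S_0$. Let $H(S)=\{(F_S,*)\}$ if $S$ is atemporal, and $H(S)=\{F_S\}\times\tau(S)$ otherwise. Set $H(\mathcal S)=\bigcup_{S\in\mathcal S}H(S)$. This history matches every member of $\mathcal S$, hence every implied $T$.

Conversely, let $H(\mathcal S)$ match $T$ through $F$, and let $H'$ match all of $\mathcal S$. If $F$ has no tag, its facts come from closed specifiers, so they all belong to $H'$. Otherwise $F=F_S$ for a unique open $S\in\mathcal S$. Then $T$ is open, $T_0\subseteq S_0$ and $\tau(T)\subseteq\tau(S)$. In both cases $H'$ matches $T$.

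If $|\tau(T)|\le1$, the match uses one fact, and this fact lies in some $H(S)$. ∎

The empty history matches nothing, so the empty set implies nothing.

**Lemma 14.** *Let $\mathcal O$ satisfy (a) and let $\mathcal I$ be a model. Let $D\subseteq\mathbb R^m$ and $\theta:D\to\Delta^{\mathcal I}$, and let $x_a\in D$ satisfy $\theta(x_a)=a^{\mathcal I}$ for $a\in\mathsf{Ind}$. Suppose that relations $Z(P)\subseteq D\times D$, for $P\in\mathbf P$, have these properties:*

- **(Z1)** *$Z(P^-)$ is the converse of $Z(P)$.*
- **(Z2)** *$\bigcap_{S\in\mathcal S}Z(R@S)\subseteq Z(R@T)$ whenever $\mathcal S$ implies $T$.*
- **(Z3)** *The $Z(P)$ and $x_a$ satisfy the role inclusions and role assertions of $\mathcal O$.*
- **(Z4)** *The first projection of $Z(P)$ is contained in $\theta^{-1}((\exists P)^{\mathcal I})$ if $P$ is tested, and contains this set if $P$ occurs in $\mathcal O$.*

*Then $\mathcal O$ has a model $\mathcal J$ on $\mathbb R^m$ with $a^{\mathcal J}=x_a$, with $P^{\mathcal J}=Z(P)$ for $P\in\mathbf P$, and with $(A@S)^{\mathcal J}=\theta^{-1}((A@S)^{\mathcal I})$ for all ground $S$.*

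*Proof.* Give $x\in D$ the concept histories of $\theta(x)$, and give other points empty histories. For a role name $R$ of $\mathcal O$, give $(x,x')$ the history $H(\{S\mid(x,x')\in Z(R@S)\})$. Lemma 13, (Z1) and (Z2) yield $P^{\mathcal J}=Z(P)$. Concept assertions hold by the choice of $x_a$, and role axioms hold by (Z3).

If $x$ satisfies the left side of a concept inclusion, then $x\in D$ and, by (Z4), $\theta(x)$ satisfies that side in $\mathcal I$. So $\theta(x)$ satisfies the right side. By (Z4) again, so does $x$. ∎

Assume (b) and fix a model $\mathcal I$. Let $\mathbf P_{\mathcal I}$ be the set of roles that occur in $\mathcal O$ and are non-empty in $\mathcal I$, in some linear order. For each $P\in\mathbf P_{\mathcal I}$, choose $d_P\in(\exists P^-)^{\mathcal I}$. Let $V=\mathbb R^{\mathsf{Ind}\cup\mathbf P_{\mathcal I}}$, and let $\Sigma^+\supseteq\Sigma$ be its standard simplex.

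The *extension* of a map $g:\Sigma\to\Delta^{\mathcal I}$ is the map $h:\Sigma^+\to\Delta^{\mathcal I}$ that agrees with $g$ on $\Sigma$ and sends any other $z$ to $d_P$, where $P$ is the last role with $z_P>0$.

**Lemma 15.** *If $g^{-1}(Y)$ is convex, then so is $h^{-1}(Y)$.*

*Proof.* Let $z''$ be a proper convex combination of $z,z'\in h^{-1}(Y)$. If both lie in $\Sigma$, use the hypothesis. Otherwise $h(z'')\in\{h(z),h(z')\}$, because the support of $z''$ is the union of the two supports. ∎

## B Proof of Theorem 8

**Necessity.** Let $\mathcal J$ be a convex geometric model. Then $\mathcal O$ is satisfiable, and $P\le Q$ implies $P^{\mathcal J}\subseteq Q^{\mathcal J}$. Given an alternating cycle for $P\sqsubseteq\neg Q$, the point
$$\frac1k\sum_j(a_j^{\mathcal J},b_j^{\mathcal J})=\frac1k\sum_j(a_{j+1}^{\mathcal J},b_j^{\mathcal J})$$
would lie in $P^{\mathcal J}\cap Q^{\mathcal J}$, which is empty.

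**Sufficiency.** Let $\mathcal I$ be a model, and assume that there is no alternating cycle. List the negative role inclusions as $P_\nu\sqsubseteq\neg Q_\nu$, for $1\le\nu\le n$.

For each $\nu$, form a directed graph with two vertices $a^1,a^2$ for each $a\in\mathsf{Ind}$. It has an arc $b^2\to a^1$ for each $(a,b)\in\mathsf{Ed}(P_\nu)$, and an arc $a^1\to b^2$ for each $(a,b)\in\mathsf{Ed}(Q_\nu)$. A directed cycle would be an alternating cycle. So the vertices can be numbered increasingly along arcs. Let $u_\nu(a)$ and $v_\nu(a)$ be the numbers of $a^1$ and $a^2$. Then
$$u_\nu(a)>v_\nu(b)\ \text{ for }(a,b)\in\mathsf{Ed}(P_\nu),\qquad u_\nu(a)<v_\nu(b)\ \text{ for }(a,b)\in\mathsf{Ed}(Q_\nu).\tag{1}$$

Order $\mathsf{Ind}$. For $z\in\Sigma$, let $g(z)=a^{\mathcal I}$, where $a$ is the last name with $z_a>0$. By the support argument of Lemma 15, all preimages under $g$ are convex. Hence so are all preimages under its extension $h$. Put
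$$D=\Sigma^+\times\mathbb R^n\times\mathbb R^n,\qquad\theta(z,u,v)=h(z),\qquad x_a=(e_a,u(a),v(a)).$$

Write $x=(z,u,v)$ and $x'=(z',u',v')$. For a tested role $Q$, let $C(Q)$ be the set of $(x,x')\in D\times D$ such that

- $h(z)\in(\exists Q)^{\mathcal I}$;
- $u_\nu>v'_\nu$ for every $\nu$ with $Q=P_\nu$;
- $u_\nu<v'_\nu$ for every $\nu$ with $Q=Q_\nu$.

For $P\in\mathbf P$, let $Z(P)$ be the set of $(x,x')\in D\times D$ such that

- **(α)** $(x,x')\in C(Q)$ and $(x',x)\in C(Q^-)$ for every tested $Q\ge P$;
- **(β)** $z_a+z'_b\le1$ for all $a,b\in\mathsf{Ind}$ with $\mathcal O\not\models P(a,b)$.

Each $Z(P)$ is an intersection of convex sets, and (Z1) holds by symmetry. We check the other hypotheses of Lemma 14.

*(Z2).* Let $\mathcal S$ imply $T$. It suffices to show that each constraint defining $Z(R@T)$ is also imposed on some $Z(R@S)$ with $S\in\mathcal S$.

Let $Q\ge R@T$ be tested. Take a chain of generating steps of $\le$ from $R@T$ to $Q$, and let $Q'$ be its first tested role. A step given by a role inclusion, or by its inverse, starts at a tested role. So all steps before $Q'$ are implications, and $Q'=R@T'$ for some $T'$ implied by $\{T\}$. By (c) and Lemma 13, a single $S\in\mathcal S$ implies $T'$. Hence $R@S\le Q$, which settles (α).

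For (β), if $\mathcal O$ does not entail $(R@T)(a,b)$, then it does not entail $(R@S)(a,b)$ for some $S\in\mathcal S$.

*(Z3).* If $P\le P'$, every constraint on $Z(P')$ is a constraint on $Z(P)$. So positive role inclusions hold. The sets $Z(P_\nu)$ and $Z(Q_\nu)$ are disjoint, since they require $u_\nu>v'_\nu$ and $u_\nu<v'_\nu$, respectively.

Let $P(a,b)$ be asserted and let $Q\ge P$ be tested. Then $(a^{\mathcal I},b^{\mathcal I})\in Q^{\mathcal I}$, $(a,b)\in\mathsf{Ed}(Q)$ and $(b,a)\in\mathsf{Ed}(Q^-)$. By (1), the pair $(x_a,x_b)$ satisfies (α). The only inequality of the form (β) that it violates is the one for $(a,b)$, and this one is not imposed.

*(Z4).* The containment for tested $P$ follows from (α) with $Q=P$. Now let $P$ occur in $\mathcal O$, and let $x\in D$ have $h(z)\in(\exists P)^{\mathcal I}$. Then $P\in\mathbf P_{\mathcal I}$, and we set $z'=e_P$. This satisfies (β). It also satisfies the conditions on $h$ in (α), since $h(z')=d_P\in(\exists P^-)^{\mathcal I}$. The remaining conditions are
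$$v'_\nu<u_\nu\ \text{ if }P\le P_\nu,\qquad v'_\nu>u_\nu\ \text{ if }P\le Q_\nu,$$
$$u'_\nu>v_\nu\ \text{ if }P^-\le P_\nu,\qquad u'_\nu<v_\nu\ \text{ if }P^-\le Q_\nu.$$
As $P^{\mathcal I}\ne\emptyset$, neither $P$ nor $P^-$ lies below both $P_\nu$ and $Q_\nu$. So each coordinate of $u'$ and $v'$ is subject to at most one inequality, and a suitable $x'$ exists.

Lemma 14 now gives a model $\mathcal J$ on $V\times\mathbb R^{2n}$. Every $(A@S)^{\mathcal J}$ is convex. By (a), all relevant roles belong to $\mathbf P$, so they are convex too. Item 1 follows from $\theta(x_a)=a^{\mathcal I}$, and item 2 from (β).

For item 3, assume that the roles of $\mathcal O$ are atemporal, and redefine $Z(P)=\emptyset$ whenever $P$ has a temporal pair. Atemporal specifiers imply only atemporal ones, so (Z1)–(Z4) still hold. The role histories of $\mathcal J$ now contain only timeless facts. Hence every role with a temporal pair is empty, and $\mathcal J$ is fully convex. ∎

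## C Proof of Theorem 11

In a convex geometric model $\mathcal I$, the affine map with $e_a\mapsto a^{\mathcal I}$ is a convex filling, because projections and affine preimages preserve convexity.

Conversely, let $g$ be a convex filling of a model $\mathcal I$, and let $h$ be its extension. Write $\langle B\rangle=h^{-1}(B^{\mathcal I})$. By Lemma 15, this set is convex when $B$ is a relevant $A@S$, or is $\exists Q$ with $Q\in\mathbf P$.

**Kinds of edges.** Let $\Gamma=\{0\}\cup(\mathbf P_{\mathcal I}\times\{+,-\})$. For $Q\in\mathbf P$, define subsets of $\Sigma^+\times\Sigma^+$:

- $Y_0(Q)=(g\times g)^{-1}(Q^{\mathcal I})$;
- $Y_{P,+}(Q)=\langle\exists P\rangle\times\{e_P\}$ if $P^{\mathcal I}\subseteq Q^{\mathcal I}$, and $\emptyset$ otherwise;
- $Y_{P,-}(Q)=\{e_P\}\times\langle\exists P\rangle$ if $(P^-)^{\mathcal I}\subseteq Q^{\mathcal I}$, and $\emptyset$ otherwise.

Each $Y_\gamma(Q)$ is a convex subset of $\langle\exists Q\rangle\times\langle\exists Q^-\rangle$.

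Call a family of sets $(X(Q))_{Q\in\mathbf P}$ *sound* if the following holds for every non-empty $\mathcal Q\subseteq\mathbf P$ and every $Q'\in\mathbf P$:

- if $\bigcap_{Q\in\mathcal Q}Q^{\mathcal I}\subseteq Q'^{\mathcal I}$, then $\bigcap_{Q\in\mathcal Q}X(Q)\subseteq X(Q')$;
- if $\bigcap_{Q\in\mathcal Q}Q^{\mathcal I}=\emptyset$, then $\bigcap_{Q\in\mathcal Q}X(Q)=\emptyset$.

The family $Y_0$ is sound because it consists of preimages. If $\bigcap_{Q\in\mathcal Q}Y_{P,+}(Q)$ is non-empty, then the non-empty relation $P^{\mathcal I}$ is contained in $\bigcap_{Q\in\mathcal Q}Q^{\mathcal I}$. So $Y_{P,+}$ is sound, and likewise $Y_{P,-}$.

**Mixing the edges.** Let $W=(V\times V)^\Gamma$. Let $\Omega(Q)\subseteq W$ consist of the vectors $(\lambda_\gamma y_\gamma)_{\gamma\in\Gamma}$, where $\lambda$ is a probability vector and $y_\gamma\in Y_\gamma(Q)$ whenever $\lambda_\gamma>0$. This is the convex hull of the sets $Y_\gamma(Q)$, each placed in its own component.

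Such a vector determines $\lambda_\gamma$, as the coordinate sum of the first half of component $\gamma$. It then determines $y_\gamma$ whenever $\lambda_\gamma>0$, which happens for at least one $\gamma$. Hence $\Omega$ inherits soundness from the families $Y_\gamma$.

Let $\pi:W\to V\times V$ add up the components. By convexity,
$$\pi(\Omega(Q))\subseteq\langle\exists Q\rangle\times\langle\exists Q^-\rangle.\tag{2}$$
Let $\sigma$ be the linear involution of $W$ that swaps the two halves of every component and exchanges the components $(P,+)$ and $(P,-)$. Then $\sigma(\Omega(Q))=\Omega(Q^-)$, and $\pi(\sigma\omega)$ is $\pi(\omega)$ with its halves swapped.

**The model.** Put $D=\Sigma^+\times W$ and $\theta(z,p)=h(z)$. Let $x_a=(e_a,p_a)$, where $p_a$ is $(e_a,0)$ in component $0$ and zero elsewhere. Define
$$Z(Q)=\{((z,p),(z',p'))\mid p+\sigma p'\in\Omega(Q)\text{ and }\pi(p+\sigma p')=(z,z')\}.$$
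This set is convex, and it lies in $D\times D$ by (2).

Property (Z1) follows from $p'+\sigma p=\sigma(p+\sigma p')$. The equation involving $\pi$ does not depend on $Q$, so $Z$ is sound. This gives (Z2) and all role inclusions. The vector $p_a+\sigma p_b$ is $(e_a,e_b)$ in component $0$ and zero elsewhere. Thus $(a^{\mathcal I},b^{\mathcal I})\in Q^{\mathcal I}$ implies $(x_a,x_b)\in Z(Q)$, which completes (Z3).

The first half of (Z4) follows from (2). For the second, let $P$ occur in $\mathcal O$, and let $(z,p)\in D$ with $z\in\langle\exists P\rangle$. Then $P\in\mathbf P_{\mathcal I}$. Let $\omega\in\Omega(P)$ be $(z,e_P)$ in component $(P,+)$ and zero elsewhere. The point $(e_P,\sigma(\omega-p))$ is a $Z(P)$-successor of $(z,p)$.

Lemma 14 gives a convex geometric model on $V\times W$. Its dimension is
$$(1+2|\Gamma|)\dim V\le(4r+3)(|\mathsf{Ind}|+r).\qquad∎$$

## D Proof of Theorem 12

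### Lower bound

There is a $k$ such that Post's correspondence problem with $k$ pairs of words over $\{1,2\}$ is $\Sigma^0_1$-complete. This follows by applying the reduction in [10] to a universal Turing machine, since the number of pairs depends only on the machine. Fix this $k$ and consider an instance.

**Step 1: Matrices.** Reading a word over $\{1,2\}$ in base 3 gives an injective function $\mathrm{val}$. Represent a pair of words by
$$s(\alpha,\beta)=(\mathrm{val}\,\alpha-\mathrm{val}\,\beta,\ \mathrm{val}\,\beta,\ 1).$$
Appending the $i$-th pair of the instance multiplies this vector by an integer matrix $M'_i$. Let $\Lambda=[-1,1]^9$ and $M_i=\varepsilon\,M'_i\otimes M'_i$, where the rational $\varepsilon>0$ is small enough that $M_i\Lambda\subseteq\Lambda$ for all $i$. Let $w=(0,0,1)\otimes(0,0,1)$.

Let $X_0\subseteq\Lambda$ be the least set that contains all $M_iw$ and is closed under all maps $x\mapsto\frac14M_ix$. Its points correspond to non-empty index sequences. The first coordinate of such a point is a positive multiple of $(\mathrm{val}\,\alpha-\mathrm{val}\,\beta)^2$, where $\alpha,\beta$ are the words spelled by the sequence. So if the instance is solvable, some $x\in X_0$ has $x_1=0$. Otherwise $x_1>0$ throughout $X=\operatorname{conv}X_0$.

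**Step 2: Convex constraints.** Define the following polytopes in $\mathbb R^9\times\mathbb R^9\times\mathbb R$, where $1\le i\le k$:
$$\begin{aligned}
K_{\rm start}&=\operatorname{conv}\{(M_iw,0,0)\mid 1\le i\le k\}, & K_{\rm stop}&=\{(x,0,0)\mid x\in\Lambda,\ x_1=0\},\\
L_0&=\Lambda\times\{0\}\times\{0\}, & L_1&=\{0\}\times\Lambda\times\{1\},\\
G_0&=\{(y,-y,-1)\mid y\in\Lambda\}, & G_i&=\{(-x,M_ix,2)\mid x\in\Lambda\}.
\end{aligned}$$
Consider these constraints on unknown convex sets $U,V_0,\dots,V_k$, again for $1\le i\le k$:
$$\begin{gathered}
K_{\rm start}\subseteq U,\qquad U\subseteq V_i,\qquad G_i\subseteq V_i,\qquad V_i\cap L_1\subseteq V_0,\\
G_0\subseteq V_0,\qquad V_0\cap L_0\subseteq U,\qquad U\cap K_{\rm stop}=\emptyset.
\end{gathered}\tag{3}$$

*Claim.* System (3) has a solution iff the instance is unsolvable.

Suppose that (3) holds and that $(x,0,0)\in U$ with $x\in\Lambda$. Put $y=\frac12M_ix$. The midpoint of $(x,0,0)$ and $(-x,M_ix,2)$ is $(0,y,1)$, which lies in $V_i\cap L_1\subseteq V_0$. Its midpoint with $(y,-y,-1)$ is $(\frac14M_ix,0,0)$, which lies in $V_0\cap L_0\subseteq U$. Hence $X_0\times\{0\}\times\{0\}\subseteq U$. Since $U$ misses $K_{\rm stop}$, the instance is unsolvable.

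Conversely, suppose that the instance is unsolvable. Put $Y=\operatorname{conv}\bigcup_i\frac12M_iX$, so that $\frac12Y\subseteq X$. Take
$$U=X\times\{0\}\times\{0\},\quad V_i=\operatorname{conv}(U\cup G_i),\quad V_0=\operatorname{conv}\big((\{0\}\times Y\times\{1\})\cup G_0\big).$$
A point $(1-\lambda)(x,0,0)+\lambda(-x',M_ix',2)$ of $V_i$ lies in $L_1$ only if $\lambda=\frac12$ and $x'=x$. It then equals $(0,\frac12M_ix,1)\in V_0$. A point $(1-\lambda)(0,y,1)+\lambda(y',-y',-1)$ of $V_0$ lies in $L_0$ only if $\lambda=\frac12$ and $y'=y$. It then equals $(\frac12y,0,0)\in U$. The other constraints are immediate, which proves the claim.

**Step 3: Points from assertions.** Each polytope in Step 2 is the convex hull of a list of rational points in $[-2,2]^{19}$, whose length depends only on $k$. Concatenate these lists as $\xi_1,\dots,\xi_s$.

Take individual names $c_1,\dots,c_{20}$. Let $\rho$ be an injective rational affine map from $\mathbb R^{19}$ to the affine hull of the $e_{c_i}$ that sends $[-2,2]^{19}$ into their convex hull. Let $d$ be a common denominator of all $\rho(\xi_\ell)$. Choose maps $f_\ell:\mathbb Z_d\to\{c_1,\dots,c_{20}\}$ with $\rho(\xi_\ell)=\frac1d\sum_je_{f_\ell(j)}$.

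Take further individual names $o$ and $t_j$, for $j\in\mathbb Z_d$. The set $\mathcal A$ asserts the following pairs, for all $i,j,\ell$, with the specifier $[\,]$:
$$\mathsf{Same}:\ (t_j,t_j),\,(c_i,o);\qquad \mathsf{Next}:\ (t_j,t_{j+1}),\,(c_i,o);\qquad \mathsf{Pt}_\ell:\ (f_\ell(j),t_j),\,(t_j,o).$$
For each of these roles $R$, let $\overline R$ be the convex hull of the points $(e_a,e_b)$ over its asserted pairs. Put $\bar t=\frac1d\sum_je_{t_j}$, and define the injective affine map
$$\varphi(\xi)=\big(\tfrac12\rho(\xi)+\tfrac12\bar t,\ \ \tfrac12\bar t+\tfrac12e_o\big).$$
We show that
$$\overline{\mathsf{Same}}\cap\overline{\mathsf{Next}}\cap\overline{\mathsf{Pt}_\ell}=\{\varphi(\xi_\ell)\}.\tag{4}$$

A point $(x,y)$ of the first two hulls satisfies $y_{t_j}=x_{t_j}=y_{t_{j+1}}$ for all $j$. So these coordinates have a common value $\mu$. In the third hull, $(f_\ell(j),t_j)$ has weight $y_{t_j}$ and $(t_j,o)$ has weight $x_{t_j}$. Hence $\mu=1/(2d)$ and $(x,y)=\varphi(\xi_\ell)$.

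Conversely, uniform weights put $\varphi(\xi_\ell)$ in the third hull. For each of the first two, give weight $1/(2d)$ to each pair of $t$'s, and weight $\frac12\rho(\xi_\ell)_{c_i}$ to $(c_i,o)$. This proves (4).

**Step 4: The inclusions.** Let $R\sqcap R'\sqsubseteq R''$ abbreviate the three inclusions
$$R@[\,]\sqsubseteq N@[\mathsf{during}{:}[1,2]],\quad R'@[\,]\sqsubseteq N@[\mathsf{during}{:}[2,3]],\quad N@[\mathsf{during}{:}[1,3]]\sqsubseteq R''@[\,],$$
with a fresh role name $N$ each time. All other roles carry the specifier $[\,]$. These inclusions entail $R\cap R'\subseteq R''$.

Conversely, suppose that $R\cap R'\subseteq R''$. Give a pair the $N$-fact $(\emptyset,1)$ iff it is in $R$, and the $N$-fact $(\emptyset,3)$ iff it is in $R'$. Give every pair the $N$-facts $(\emptyset,j)$ for all other $j\in\mathbb T\cup\{*\}$. This satisfies the three inclusions. If $R$ and $R'$ are convex, then so is every $N@S$, definite or not. Indeed, an interval with at least two points contains a time at which $N$ is the full relation.

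Introduce a role name for each polytope and each unknown of (3), and role names $\mathsf{Both}$ and $\mathsf{Bad}$. The set $\mathcal T$ consists of:

- $\mathsf{Same}\sqcap\mathsf{Next}\sqsubseteq\mathsf{Both}$;
- $\mathsf{Both}\sqcap\mathsf{Pt}_\ell\sqsubseteq K$, where $K$ is the polytope whose list contains position $\ell$;
- the containments of (3), read as role inclusions;
- $U\sqcap K_{\rm stop}\sqsubseteq\mathsf{Bad}$ and $\exists\mathsf{Bad}\sqsubseteq\bot$.

It depends only on $k$ and has the stated form.

The ontology $\mathcal T\cup\mathcal A$ is satisfiable. Interpret the asserted roles by their asserted pairs, and $\mathsf{Both}$ by $\mathsf{Same}\cap\mathsf{Next}$, which misses every $\mathsf{Pt}_\ell$. Leave the polytope roles, the unknowns and $\mathsf{Bad}$ empty, and interpret the roles $N$ as above.

**Step 5: Correctness.** Let $\mathcal I$ be a convex geometric model, and let $\iota$ be the linear map with $\iota(e_a)=a^{\mathcal I}$. For each polytope or unknown $K$, the set
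$$\{\xi\in\mathbb R^{19}\mid(\iota\times\iota)(\varphi(\xi))\in(K@[\,])^{\mathcal I}\}$$
is convex. For a polytope, it contains the listed points by (4), and hence the whole polytope. The sets obtained for the unknowns therefore solve (3).

Conversely, take a solution of (3). On $\mathbb R^{\mathsf{Ind}}$, interpret each individual name $a$ by $e_a$. Using only the fact $(\emptyset,*)$, interpret

- each asserted role $R$ by $\overline R$;
- $\mathsf{Both}$ by $\overline{\mathsf{Same}}\cap\overline{\mathsf{Next}}$;
- each polytope or unknown by its image under $\varphi$;
- $\mathsf{Bad}$ by $\emptyset$.

Interpret the roles $N$ as in Step 4. By (4) and the injectivity of $\varphi$, this is a fully convex model.

By the claim, a convex model exists iff a fully convex model exists iff the instance is unsolvable.

### Upper bound

Let $\mathbb T$ be finite. Then there are finitely many $\mathcal O$-specifiers, (b) holds, and the grounding is computable.

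We can also compute the sets of $\mathcal O$-specifiers that are matched by some history. Given a history, keep only the facts of one witnessing $F$ for each matched specifier. In each kept $F$, replace the pairs containing names foreign to $\mathcal O$, if there are any, by one tag private to $F$. This preserves the set of matched $\mathcal O$-specifiers and leaves a bounded search.

Treat each relevant $E@S$ as a predicate. We obtain a computable first-order sentence $\Phi$ whose models are exactly the models of $\mathcal O$, restricted to these predicates.

Add a constant $c_x$ for every $x\in\Sigma$, and the equations $c_{e_a}=a$. For the concepts $B$ and roles $P$ of Definition 10, add
$$B(c_x)\wedge B(c_y)\to B(c_z),\qquad P(c_x,c_{x'})\wedge P(c_y,c_{y'})\to P(c_z,c_{z'}).$$
The first is added whenever $z$ lies on the segment from $x$ to $y$. The second is added whenever $(z,z')$ lies on the segment from $(x,x')$ to $(y,y')$.

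This theory is satisfiable iff some model has a convex filling. By Theorem 11 and compactness, $\mathcal O$ has no convex geometric model iff the part of the theory concerning some finite set of points is unsatisfiable.

Up to renaming constants, such a part depends only on the number of points, on which of them equal which $e_a$, and on which segment relations hold. Whether a given finite pattern of this kind occurs in $\Sigma$ is a first-order question about the ordered field of reals, and hence decidable [17]. We can therefore enumerate all these parts and search for a first-order refutation of one of them. So non-existence is recursively enumerable. ∎
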